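# Nonlinear Distributionally Robust Optimization with Independent Marginals: Which Risk Measures Stay Concave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank–Wolfe methods for nonlinear distributionally robust optimization need a risk that is concave in the distribution. When the uncertain losses are known to be independent, the risk of their sum must be jointly concave in the marginals. The variance and the entropic risk have this property. We show that, together with the mean, they generate all continuous examples, even for two marginals and with concavity weakened to quasiconcavity. Under exponential moments the risk must be a nondecreasing function of the cumulant generating function. Under Wasserstein continuity it must be a function of the mean and the variance, and we determine exactly which functions occur. We also identify the possible finite-dimensional sufficient statistics. Finally, we prove that the entropic value-at-risk is the smallest monotone upper bound on the value-at-risk that is quasiconcave in two independent marginals. In this sense the Bernstein approximation of chance constraints cannot be improved.

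**Keywords.** Product ambiguity set, geodesic concavity, entropic risk, sufficient statistic, Bernstein approximation

## 1. Introduction

A decision-maker facing several uncertain losses $\xi_1,\dots,\xi_n$ may be confident that they are independent while knowing little about their distributions. Given a risk measure $R$, a set $\mathcal X$ of portfolios and a convex set $\mathcal W$ of plausible marginals, this leads to

$$\text{Independent NDRO:}\qquad \min_{x\in\mathcal X}\ \sup_{(P_1,\dots,P_n)\in\mathcal W} R\big(\operatorname{law}(x^\top\xi)\big),\qquad \xi\sim P_1\otimes\cdots\otimes P_n. \tag{1}$$

**Nonlinear distributionally robust optimization (NDRO).** Sheriff and Mohajerin Esfahani [13] compute saddle points for risks that are concave in the distribution, using a Frank–Wolfe (FW) algorithm built on Gateaux derivatives. Their case studies are the variance over a Wasserstein ball and the entropic risk over a product of transport balls with exponential cost.

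The second ambiguity set is not convex as a set of joint distributions. The updates must mix each marginal separately, so one needs concavity along curves, as in the geodesic framework of [13, Section 3.4]. The entropic risk has this property because it splits into a sum over the marginals. We ask which other risk measures could have taken its place.

**Independent ambiguity.** Chaouach, Oomen and Boskos [4] treat products of Wasserstein balls for separable losses and use convex outer approximations otherwise. Kharitenko et al. [8] develop convex relaxations for identically distributed components. Nemirovski and Shapiro [10] handle ambiguous chance constraints with independent components through the *Bernstein approximation*, which replaces the value-at-risk (VaR) by what is now called the entropic value-at-risk (EVaR) [1]. It is more conservative than the conditional value-at-risk (CVaR), which is the smallest law-invariant convex risk measure above VaR [5]. These works give sufficient conditions and relaxations. To our knowledge, the risks that make (1) a concave problem have not been characterized.

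**Characterizations by exponentials.** The closest results assume either linearity or additivity. For an expected loss $\mathbb E[\ell(\xi)]$, Bickel and van Zwet [3] studied when averaging the distributions of independent summands increases the expectation, extending a theorem of Hoeffding [7]. The condition is that $\ell(x+y)$ be a conditionally positive semidefinite kernel, which leads to mixtures of exponentials; see also [2, Chapter 7]. Mu, Pomatto, Strack and Tamuz [9], building on [6], proved that monotone statistics that are additive over independent sums are mixtures of entropic risks. A central step of their proof is that such statistics respect the order given by the entropic risks. We obtain conclusions of this kind without linearity, additivity or differentiability.

**Contributions.**

(i) **Rigidity.** A continuous risk that is quasiconcave in two independent marginals is monotone in the cumulant generating function (Theorem 3.1). A version for monetary risk measures needs no continuity assumption (Theorem 3.2).

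(ii) **Wasserstein-continuous risks.** For every Wasserstein order and every number of marginals, we list all continuous risks that are concave in the marginals (Theorem 4.1).

(iii) **Sufficient statistics.** For the regular risks of [13], the sufficient statistic reduces to the mean, the variance and finitely many entropic risks (Theorem 5.1). For smooth functions of these, a Hessian test decides concavity (Proposition 5.2).

(iv) **Optimality of the Bernstein approximation.** EVaR is the smallest monotone majorant of VaR that is quasiconcave in two independent marginals (Theorem 6.1).

Section 2 defines the concavity notion and gives examples. Sections 3–6 state the results in the order above. The proofs are collected in Section 7.

**Notations.** Random variables represent losses. For a distribution $P$ on $\mathbb R$, its mean and variance are $\mu_P$ and $V(P)$. We write $M_P(\theta)=\mathbb E_P[e^{\theta\xi}]$ and $\Lambda_P=\log M_P$. Convolution is denoted by $*$. We use three classes of distributions:

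- $\mathcal M_m$, for $1\le m<\infty$, is defined by $\mathbb E_P|\xi|^m<\infty$.
- $\mathcal E_c$, for $c>0$, is defined by $\mathbb E_P e^{c|\xi|}<\infty$.
- $\mathcal M_b$ consists of the distributions with bounded support.

Convergence in the first two classes means weak convergence together with convergence of the defining moment. On $\mathcal M_m$ this is the type-$m$ Wasserstein topology. The class $\mathcal E_c$ corresponds to the transport cost $e^{c|u-v|}$ of [13, Section 6].

## 2. Concavity in Independent Marginals

**Definition 2.1 ($n$-concavity).** Let $\mathcal M$ be a class of distributions closed under mixtures and convolutions. A risk measure $R:\mathcal M\to\mathbb R$ is *$n$-concave* if
$$(P_1,\dots,P_n)\longmapsto R(P_1*\cdots*P_n)$$
is concave on $\mathcal M^n$. It is *$n$-quasiconcave* if this map has convex superlevel sets.

The law of $x_j\xi_j$ is affine in $P_j$. Hence, on our three classes, $n$-concavity says exactly that the inner objective of (1) is concave for all $x\in[-1,1]^n$. Setting factors equal to $\delta_0$ shows that $2$-quasiconcavity is the weakest of these properties for $n\ge2$.

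We call $R$ *monotone* if it is nondecreasing in first-order stochastic dominance. It is *monetary* if, in addition, $R(P*\delta_a)=R(P)+a$ for all $a\in\mathbb R$.

**Example 2.2 (Running examples).**

(a) *Variance.* It is concave in the distribution and additive under convolution, so it is $n$-concave for every $n$.

(b) *Entropic risk.* The same holds for $\Lambda_P(\theta)/|\theta|$, $\theta\neq0$. Negative $\theta$ gives the entropic risk of the position $-\xi$.

(c) *Entropic value-at-risk.* For $\alpha\in(0,1)$,
$$\operatorname{EVaR}_\alpha(P)=\inf_{\theta>0}\frac{\Lambda_P(\theta)-\log\alpha}{\theta}$$
is not additive. As an infimum of $n$-concave risks, it is $n$-concave on $\mathcal M_b$ for every $n$.

(d) *Second moment.* The risk $\mathbb E_P[\xi^2]$ is linear in $P$ but not $2$-concave. Let both marginals range over the distributions on $[-1,2]$. At $(\delta_{-1},\delta_{-1})$, the derivative towards $(Q_1,Q_2)$ is $\sum_j(\mathbb E_{Q_j}[(\xi-1)^2]-4)\le0$. The FW gap, which is the largest directional derivative, is therefore zero. Yet the risk there is $4$, and the worst case is $16$.

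**Remark 2.3 (Role in the FW algorithm).** A tuple of marginals can be identified with the distribution $\frac1n\sum_j\delta_j\otimes P_j$. For an $n$-concave risk, the results of [13] therefore apply to (1) under their remaining assumptions.

Conversely, suppose that the risk is differentiable along segments of marginals but is not $2$-quasiconcave. Then some segment has an interior minimizer whose value is strictly below those at both endpoints. With that segment as $\mathcal W$, the FW gap vanishes at the least adverse distribution. Thus quasiconcavity is necessary for the gap to certify optimality on every convex $\mathcal W$. Particular sets may still be tractable for other reasons, as in [4].

## 3. Rigidity of Risk Measures

**Theorem 3.1 (Rigidity).** *Let $R:\mathcal M\to\mathbb R$ be continuous and $2$-quasiconcave, and let $P,Q\in\mathcal M$. Then $R(P)\le R(Q)$ in each of the following cases:*

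*(i) $\mathcal M=\mathcal E_c$, and $\Lambda_P\le\Lambda_Q$ on $[-c,c]$.*

*(ii) $\mathcal M=\mathcal M_m$ with $m\ge2$, $\mu_P=\mu_Q$, and $V(P)\le V(Q)$.*

*(iii) $\mathcal M=\mathcal M_m$ with $1\le m<2$, and $\mu_P=\mu_Q$.*

**Theorem 3.2 (Monetary rigidity).** *Let $R:\mathcal M_b\to\mathbb R$ be monetary and $2$-concave. If $\Lambda_P(\theta)\le\Lambda_Q(\theta)$ for all $\theta>0$, then $R(P)\le R(Q)$.*

**Idea of the proof.** For generating functions, convolution is multiplication. Perturbing two factors by $1+t\nu$ and $1-t\nu$ multiplies their product $p$ by $1-t^2\nu^2$. Quasiconcavity therefore says that the risk increases in the directions $p\nu^2$.

For a nonlinear risk this is not enough. All these directions vanish at the complex zeros of $p$, and the derivative of the risk changes with $p$. We move the zeros by adding a perturbation tangent to a level set. Bézout's identity provides the required cross term, and Weierstrass' theorem makes its cost on a real interval arbitrarily small.

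## 4. Wasserstein-Continuous Risk Measures

For polynomial transport costs, rigidity gives a complete list.

**Theorem 4.1 (Mean–variance classification).** *Let $n\ge2$ and let $R:\mathcal M_m\to\mathbb R$ be continuous.*

*(i) For $1\le m<2$, $R$ is $n$-concave if and only if it is a concave function of the mean.*

*(ii) For $m\ge2$, $R$ is $n$-concave if and only if $R(P)=f(\mu_P,V(P))$, where $f$ is continuous on $\mathbb R\times[0,\infty)$, nondecreasing in its second argument, and*
$$(\mu,s)\longmapsto f(\mu,s-\mu^2/n)\quad\text{is concave on }\{s\ge\mu^2/n\}. \tag{2}$$
*Such an $f$ satisfies (2) for every $n$ if and only if it is concave.*

For instance, $V(P)+\mu_P^2/n$ is $n$-concave but not $(n+1)$-concave.

**Corollary 4.2 (Collapse to the mean).** *A continuous, monotone and $2$-quasiconcave risk measure on $\mathcal M_m$ depends only on the mean.*

This excludes CVaR, the mean–semideviation risks, and every spectral risk with a bounded nonconstant spectrum.

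## 5. Regular Risk Measures

A regular risk in the sense of [13, Definition 2.1] has the form $R(P)=r(\mathbb E_P[L(\xi)])$ with $L:\mathbb R\to\mathbb R^d$. The FW algorithm then only has to track the sufficient statistic $\mathbb E_P[L]$. Independence leaves little choice for this statistic.

**Theorem 5.1 (Admissible sufficient statistics).** *Let $L$ be continuous with $|L(\xi)|=O(e^{c|\xi|})$. Let $r$ be continuously differentiable on an open set containing $\{\mathbb E_P[L]:P\in\mathcal E_c\}$. If $R(P)=r(\mathbb E_P[L])$ is $2$-quasiconcave on $\mathcal E_c$, then there are $k\le d$ distinct numbers $\theta_1,\dots,\theta_k\in[-c,c]\setminus\{0\}$ such that $R(P)$ depends only on*
$$\kappa(P)=\big(\mu_P,V(P),\Lambda_P(\theta_1),\dots,\Lambda_P(\theta_k)\big).$$

**Proposition 5.2 (Hessian test).** *Let $\Phi(\mu,V,\Lambda_1,\dots,\Lambda_k)$ be $C^2$ on an open set containing $\kappa(\mathcal E_c)$, and put*
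$$D=\operatorname{diag}\big(2\partial_V\Phi,\ 0,\ \partial_{\Lambda_1}\Phi,\dots,\partial_{\Lambda_k}\Phi\big).$$
*For $n\ge2$, the risk $\Phi\circ\kappa$ is $n$-concave if and only if*
$$D\succeq0\quad\text{and}\quad n\nabla^2\Phi\preceq D\qquad\text{on }\kappa(\mathcal E_c).$$

The test holds for all $n$ exactly when $D\succeq0$ and $\nabla^2\Phi\preceq0$ on $\kappa(\mathcal E_c)$. Unlike in Theorem 4.1, this local condition cannot be replaced by global concavity.

**Example 5.3 (Local versus global concavity).** Let $c\ge4$ and $\theta_i=i$ for $i\le4$. Put
$$u=\Lambda_2-\Lambda_1-\Lambda_3+\tfrac12\Lambda_4,\qquad v=\Lambda_1-2\Lambda_2+\Lambda_3,\qquad l=u-\tfrac15(1+v).$$
Apply Cauchy–Schwarz in $L^2(P)$ to $1$ and the reflection of $e^{2\xi}$ in the line spanned by $e^\xi$. This gives $e^u+e^{-v}\ge2$, so $l>0$ at attainable points with $v=1$.

Let $\chi$ be concave and $C^2$, vanish on $[0,\infty)$, and have slope $1$ on $(-\infty,-1/10]$. Then
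$$\Phi=2\sum_i\Lambda_i+\chi(l)\mathbf 1_{\{v<1\}}$$
is $C^2$ near $\kappa(\mathcal E_c)$ and passes the test for every $n$.

A narrow Laplace distribution gives an interior point of $\kappa(\mathcal E_c)$ at which the second term has tangent plane $l+\text{const}$. Now take atoms $0$ and $\log y$ with weights proportional to $1$ and $y^{-2}$. As $y\to\infty$, we have $u\to\log2$ and $v\to\infty$. The second term is then zero while $l\to-\infty$. So $\Phi$ exceeds one of its tangent planes, and no concave function agrees with it on $\kappa(\mathcal E_c)$.

## 6. Ambiguous Chance Constraints

Fix $\alpha\in(0,1)$ and let $\operatorname{VaR}_\alpha(P)=\inf\{t:P(\xi>t)\le\alpha\}$. Any risk $R\ge\operatorname{VaR}_\alpha$ gives a safe approximation of a chance constraint. We determine the least conservative choices whose worst case over independent marginals is a quasiconcave problem.

**Theorem 6.1 (Optimal safe approximations).**

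*(i) If $R:\mathcal M_b\to\mathbb R$ is monotone, $2$-quasiconcave and at least $\operatorname{VaR}_\alpha$, then*
$$R\ge\operatorname{EVaR}_\alpha .$$

*(ii) If $R:\mathcal M_m\to\mathbb R$ is continuous, $2$-quasiconcave and at least $\operatorname{VaR}_\alpha$, then $m\ge2$ and*
$$R(P)\ge\mu_P+\sqrt{\tfrac{1-\alpha}{\alpha}V(P)}.$$

*In both cases the lower bound itself satisfies the hypotheses and is $n$-concave for every $n$.*

Part (i) assumes no continuity, cash additivity or convexity in the position. Since $\operatorname{VaR}_\alpha\le\operatorname{CVaR}_\alpha\le\operatorname{EVaR}_\alpha$, it also identifies EVaR as the smallest monotone $2$-quasiconcave majorant of CVaR. Two independent summands already force the whole gap between them.

## 7. Technical Proofs

### 7.1. Comparison lemmas

Fix $\tau>1$. Let $A$ be the Banach algebra of real power series $u=\sum_{k\ge0}u_kz^k$ with $\|u\|=\sum_k|u_k|\tau^k<\infty$. For $i=0,1$ let $A_i=\{u\in A:u(1)=i\}$. Put
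$$S_k(u)=\sum_{j\le k}u_j\tau^j,\qquad U=\{u\in A_1:\inf_kS_k(u)>0\}.$$
Balls and interiors are taken relative to $A_1$. The set $U$ is convex, and it is open because $|S_k(u)|\le\|u\|$. It contains every probability generating polynomial with a positive constant term, including $1$.

**Lemma 7.1 (Polynomial comparison).** *Let $T\subset A_1$ be such that*
$$\{(u,v)\in U\times U:uv\in T\}\quad\text{is convex}, \tag{3}$$
*and let $O$ be the interior of $T\cap U$. Let $q,q'\in U$ be polynomials, with $q$ nonconstant and $0<q\le q'$ on $\mathbb R$. If $q\in O$, then $q'\in O$.*

*Proof.* Taking $u=1$ in (3) shows that $T\cap U$ is convex, and hence so is $O$.

The nonnegative polynomial $q'-q$ vanishes at $1$, so it is divisible by $(1-z)^2$. Since $q$ is positive and nonconstant, $(1-z)^2/q$ is bounded on $\mathbb R$. Thus $q-\eta(1-z)^2$ is positive on $\mathbb R$ and belongs to $O$ for small $\eta>0$. Replacing $q$ by this polynomial, we may assume that
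$$\sigma:=q'-q=(1-z)^2\sigma_0,\qquad \sigma_0>0\text{ on }\mathbb R.$$
Suppose that $q'\notin O$.

*Step 1: a boundary point of finite curvature.* Define
$$\pi(s,y)=q+(s+yz)\sigma,\qquad \varphi(y)=\sup\{s:\pi(s,y)\in O\}.$$
Choose $\rho,y_0>0$ such that the ball of radius $\rho$ around $\pi(0,y)$ lies in $O$ whenever $|y|<y_0$. On this interval $\varphi$ is positive and concave, and $\varphi(0)\le1$. It is therefore finite and continuous there.

The point $\pi(\varphi(0),0)$ lies on the segment $[q,q']$. After decreasing $y_0$, we may thus assume that $\varphi\le2$, and that $\pi(\varphi(y),y)$ belongs to $U$ and is positive on $I=[-\tau,\tau]$.

A concave function of one variable has a second-order expansion almost everywhere. So we can fix $y\in(-y_0,y_0)$, $\beta=\varphi'(y)$ and $H>0$ such that
$$\varphi(y+a)\ge\varphi(y)+\beta a-Ha^2\quad\text{for small }|a|. \tag{4}$$
Fix $\varepsilon>0$ with $H\varepsilon^2\le1/2$, and set
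$$p=\pi(\varphi(y),y),\qquad w=\varepsilon(\beta+z)\sigma.$$
Since $O$ is open, $p\in U\setminus O$.

For small $t>0$ we have
$$p\pm tw-t^2\sigma=\pi(s_\pm,y_\pm),\qquad y_\pm=y\pm\varepsilon t,\qquad s_\pm=\varphi(y)\pm\varepsilon\beta t-t^2.$$
By (4), $0<s_\pm\le\varphi(y_\pm)-t^2/2$. This point is therefore a convex combination of $\pi(0,y_\pm)$ and $\pi(\varphi(y_\pm),y_\pm)\in\overline O$, with weight at least $t^2/4$ on the first. Consequently,
$$\text{the open balls of radius }\rho t^2/4\text{ around }p\pm tw-t^2\sigma\text{ lie in }O. \tag{5}$$

*Step 2: an algebraic identity.* We construct $\nu,\nu_1,\nu_2\in A_0$ with
$$\nu w-p(\nu^2+\nu_1^2+\nu_2^2)=-\sigma. \tag{6}$$
Concavity gives $\varphi(y)-y\beta\ge\varphi(0)>0$, and hence
$$p(-\beta)=q(-\beta)+(\varphi(y)-y\beta)\sigma(-\beta)>0.$$
Also $p(1)=1$. So $p$ is coprime to $\zeta=(1-z)(\beta+z)$.

By Bézout's identity, $p$ divides $1+\zeta g_0$ for some real polynomial $g_0$. It then divides $1+\zeta g$ for every $g=g_0-pg_1$ with $g_1$ a polynomial. By Weierstrass' theorem we can let $g_1$ approximate $g_0/p$ uniformly on $I$, which makes $\max_I|g|$ arbitrarily small.

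Let $f=(1+\zeta g)/p$. As $\max_I|g|\to0$, the polynomial $\sigma_0f-g^2/\varepsilon^2$ tends uniformly on $I$ to $\sigma_0/p>0$. Fix $g$ for which it is positive on $I$.

Every real polynomial that is nonnegative on $I$ has the form $a_1^2+(\tau^2-z^2)a_2^2$ with real polynomials $a_1,a_2$ [11, Part VI, §6]. Write $\sigma_0f-g^2/\varepsilon^2$ in this form. The series $\sqrt{\tau^2-z^2}$ belongs to $A$, because the Taylor coefficients of $\sqrt{1-x}$ are absolutely summable. Put
$$\nu=(1-z)g/\varepsilon,\qquad \nu_1=(1-z)a_1,\qquad \nu_2=(1-z)a_2\sqrt{\tau^2-z^2}.$$
Then $\nu^2+\nu_1^2+\nu_2^2=\sigma f$ and $\nu w=\sigma\zeta g=\sigma(pf-1)$. This proves (6).

*Step 3: contradiction.* Let $p'\in A_1$ satisfy $\|p'-p\|<t^3$, and define
$$p_\pm=(1\pm t\nu)\big(p'\pm t(w-p\nu)\big).$$
Expanding and using (6), we obtain
$$\big\|p_\pm(1-t^2\nu_1^2)(1-t^2\nu_2^2)-(p\pm tw-t^2\sigma)\big\|\le Ct^3$$
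for $t\le1$, with $C$ independent of $t$ and $p'$. By (5), both products $p_\pm(1-t^2\nu_1^2)(1-t^2\nu_2^2)$ belong to $T$ when $t$ is small.

Suppose that $u\in A_1$ is close to $p$ and $u(1-t^2\nu_i^2)\in T$. The two pairs $(1\pm t\nu_i,\ u(1\mp t\nu_i))$ lie in $U\times U$, and both have this product. Their midpoint is $(1,u)$, so (3) gives $u\in T$. Applying this twice shows that $p_+,p_-\in T$.

Finally, the pairs $(1\pm t\nu,\ p'\pm t(w-p\nu))$ lie in $U\times U$, have products $p_\pm$, and have midpoint $(1,p')$. Thus $p'\in T$. All smallness requirements on $t$ are uniform in $p'$, so a ball around $p$ lies in $T\cap U$. This contradicts $p\notin O$. ∎

**From polynomials to distributions.** Call a distribution *elementary* if it is supported on finitely many rational points. Let $P\ne Q$ be elementary with $M_P\le M_Q$ on $\mathbb R$. For $\lambda\in(0,1)$ put $P_\lambda=(1-\lambda)P+\lambda Q$.

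Let $b$ be the largest atom of $P_\lambda$, and choose $h>0$ so that all its atoms lie in $\{b,b-2h,b-4h,\dots\}$. These choices do not depend on $\lambda$ or $\tau$. Define
$$q(z)=\mathbb E_{P_\lambda}\big[z^{(b-\xi)/h}\big],\qquad q'(z)=\mathbb E_Q\big[z^{(b-\xi)/h}\big].$$
Substituting $z=e^{-\theta h}$ gives $q\le q'$ on $(0,\infty)$. Both polynomials are even and $q(0)>0$, so $0<q\le q'$ on all of $\mathbb R$. In particular $q,q'\in U$. Since $P\ne Q$, the polynomial $q$ is nonconstant.

Let $G(z)=(1-1/\tau)\sum_k(z/\tau)^k$. The $k$-th coefficient of $uG$ is $(1-1/\tau)\tau^{-k}S_k(u)$. Thus $uG$ is a probability generating function for every $u\in U$.

Let $J(u)$ be the measure that puts the $k$-th coefficient of $uG^2$ at $b-kh$. The map $J$ is linear, and
$$|J(u)(\{b-kh\})|\le(k+1)\tau^{-k}\|u\|. \tag{7}$$
For $u,v\in U$, the measure $J(uv)$ is a convolution of two *lattice factors*. One puts the coefficients of $uG$ at the points $b-kh$, and the other puts those of $vG$ at the points $-kh$. These distributions are affine in $u$ and in $v$, respectively. Finally,
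$$J(q)=P_\lambda*\Gamma_\tau,\qquad J(q')=Q*\Gamma_\tau,$$
where $\Gamma_\tau$ puts the coefficients of $G^2$ at the points $-kh$. Note that $\Gamma_\tau(\{0\})=(1-1/\tau)^2$.

**Lemma 7.2 (Lattice comparison).** *In this setting, let $R$ be $2$-quasiconcave on a class containing the lattice factors, with the value $-\infty$ allowed. If $R(J(u))\ge t$ for all $u\in U$ near $q$, then $R(Q*\Gamma_\tau)\ge t$.*

*Proof.* The set $T=\{uv:u,v\in U,\ R(J(uv))\ge t\}$ satisfies (3), and $q$ is interior to $T\cap U$. Lemma 7.1 gives $q'\in T$. ∎

### 7.2. Proofs of Section 3 (rigidity)

*Proof of Theorem 3.1.*

*Elementary distributions.* Let $P\ne Q$ be elementary with $M_P\le M_Q$ on $\mathbb R$. For large $\tau$ the lattice factors belong to $\mathcal M$, and (7) shows that $J:U\to\mathcal M$ is continuous. Lemma 7.2 therefore applies to every $t<R(J(q))$ and gives
$$R(P_\lambda*\Gamma_\tau)\le R(Q*\Gamma_\tau).$$
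Letting $\tau\to\infty$ and then $\lambda\to0$, we conclude that
$$P,Q\text{ elementary and }M_P\le M_Q\text{ on }\mathbb R\quad\Longrightarrow\quad R(P)\le R(Q). \tag{8}$$

*Centering.* In all three cases $\mu_P=\mu_Q$. In case (i) this follows by differentiating at $\theta=0$. The risk $R(\cdot*\delta_a)$ satisfies the same hypotheses as $R$, so we may take both means to be zero.

Centered elementary distributions are dense among the centered members of $\mathcal M$. Indeed, one can approximate with rational atoms and weights and then subtract the mean, which is rational.

*Assertions (i) and (ii).* In case (ii) put $c=0$. For centered $P$ define
$$D_P(\theta)=\mathbb E_P\Big[\sum_{k\ge2}\frac{\theta^{k-2}\xi^k}{k!}\Big].$$
This equals $(M_P(\theta)-1)/\theta^2$ for $\theta\ne0$, and $V(P)/2$ for $\theta=0$. The hypothesis reads $D_P\le D_Q$ on $[-c,c]$.

The integrand is continuous and is bounded by $c^{-2}e^{c|\xi|}$ in case (i) and by $\xi^2/2$ in case (ii). Hence $D_P(\theta)$ is jointly continuous in $P$ and $\theta\in[-c,c]$.

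If $Q=\delta_0$, then $P=\delta_0$. Otherwise $D_Q>0$, and mixing a small mass of $\delta_0$ into $P$ makes the inequality strict. By density and continuity, it suffices to treat centered elementary $P,Q$ with $D_P<D_Q$ on $[-c,c]$. For such distributions the strict inequality persists on $[-c',c']$ for some $c'>c$.

Choose $c''\in(c,c')$. For integers $K\geq1$ put
$$Q_K=(1-\varepsilon_K)Q+\tfrac{\varepsilon_K}{2}(\delta_K+\delta_{-K}),\qquad \varepsilon_K=e^{-c''K}. \tag{9}$$
Then $Q_K\to Q$ in $\mathcal M$. For large $K$ we have $D_{Q_K}\ge(1-\varepsilon_K)D_Q\ge D_P$ on $[-c',c']$. If $P$ is supported in $[-B,B]$, then for large $K$ and all $|\theta|\ge c'$,
$$M_{Q_K}(\theta)\ge\tfrac12e^{(1-c''/c')K|\theta|}\ge e^{B|\theta|}\ge M_P(\theta).$$
Thus (8) gives $R(P)\le R(Q_K)$, and $R(Q_K)\to R(Q)$.

*Assertion (iii).* Let $P,Q$ be centered and elementary, and use (9) with $\varepsilon_K=K^{-1-m/2}$. Then $Q_K\to Q$ in $\mathcal M_m$, while $V(Q_K)\to\infty$. Assertion (ii), applied to the restriction of $R$ to $\mathcal M_2$, gives $R(P)\le R(Q_K)$ for large $K$. Continuity and density finish the proof. ∎

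The monotone results need two more lemmas.

**Lemma 7.3 (Monotone extension).** *Let $R$ be monotone on $\mathcal M_b$. For $P$ with support bounded above, let $P^K$ be the law of $\max(\xi,-K)$, and set $\bar R(P)=\lim_{K\to\infty}R(P^K)\in[-\infty,\infty)$. Then $\bar R$ is a monotone extension of $R$. It is $2$-concave or $2$-quasiconcave whenever $R$ is.*

*Proof.* The limit exists by monotonicity, and the first claim is immediate. If $Y,Z\le B$ and $B,K\ge0$, then
$$\max(Y+Z,-2K)\le\max(Y,-K)+\max(Z,-K)\le\max(Y+Z,B-K).$$
Hence $\bar R(P_1*P_2)=\lim_KR(P_1^K*P_2^K)$. Truncation is affine in the distribution, so the defining inequalities pass to the limit. ∎

**Lemma 7.4 (Negative exponents).** *Let $P,Q$ be elementary. Suppose that, for some $\varepsilon>0$, $M_P(\theta)\le e^{-\varepsilon\theta}M_Q(\theta)$ for all $\theta\ge0$. Then there is an elementary $Q'\ne P$, stochastically dominated by $Q$, with $M_P\le M_{Q'}$ on $\mathbb R$.*

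*Proof.* Put $\Delta=\mu_Q-\mu_P\ge\varepsilon$ and $\phi=M_P/M_Q$. For integers $K>\Delta$ let
$$B_K=\Big(1-\frac\Delta K\Big)\delta_0+\frac\Delta K\delta_{-K},\qquad M_{B_K}(\theta)=1+\Delta\,\frac{e^{-\theta K}-1}{K}. \tag{10}$$
By convexity of $K\mapsto e^{-\theta K}$, the right-hand side is nondecreasing in $K$.

The functions $M_{B_K}$ and $\phi$ have the same value and derivative at zero, and $M_{B_K}''(0)=\Delta K$. Choose $K_0>\Delta$ with $\Delta K_0>\phi''(0)$. Then there is $\theta_0>0$ such that $M_{B_K}\ge\phi$ on $[-\theta_0,\theta_0]$ for all $K\ge K_0$.

For $\theta\ge\theta_0$ we have $\phi\le e^{-\varepsilon\theta_0}$ and $M_{B_K}\ge1-\Delta/K$. For $\theta\le-\theta_0$ we have $\phi(\theta)\le e^{B|\theta|}$ for some constant $B$, while $M_{B_K}(\theta)\ge(\Delta/K)e^{K|\theta|}$. Hence $M_{B_K}\ge\phi$ on $\mathbb R$ for large $K$.

Take $Q'=Q*B_K$. Its largest atom is that of $Q$. Letting $\theta\to\infty$ in the hypothesis shows that this exceeds the largest atom of $P$, so $Q'\ne P$. ∎

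*Proof of Theorem 3.2.* Normalize $R(\delta_0)=0$. For rational $\varepsilon>0$, round $P$ down to $\varepsilon\mathbb Z$. Round $Q$ up to the same grid and add $\varepsilon$. Each risk changes by at most $2\varepsilon$, and Lemma 7.4 applies to the new pair. By monotonicity, it therefore suffices to treat elementary $P\ne Q$ with $M_P\le M_Q$ on $\mathbb R$.

Concavity and $R(\delta_a)=a$ show that $R$ is at least the mean on finitely supported distributions. Rounding down and truncating extend this bound to $\bar R$.

Thus $\bar R\circ J$ is finite and concave on $U$, and by (7) it is locally bounded below. It is therefore continuous. Lemma 7.2 and monotonicity give
$$\bar R(P_\lambda*\Gamma_\tau)\le\bar R(Q*\Gamma_\tau)\le R(Q).$$
Write $P_\lambda*\Gamma_\tau=\omega P+(1-\omega)P'$ with $\omega=(1-\lambda)(1-1/\tau)^2$ and $P'$ a distribution. Then
$$R(Q)\ge\omega R(P)+(1-\omega)\mu_{P'}=\omega\big(R(P)-\mu_P\big)+\mu_{P_\lambda*\Gamma_\tau}.$$
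The right-hand side tends to $R(P)$ as $\tau\to\infty$ and $\lambda\to0$. ∎

### 7.3. Proofs of Section 4 (Wasserstein continuity)

*Proof of Theorem 4.1.* Assertion (i) follows from Theorem 3.1(iii), since the mean of a sum is affine in the marginals.

For (ii), let $R$ be $n$-concave. Theorem 3.1(ii) gives the representation, with the continuous function
$$f(\mu,v)=R\big(\tfrac12\delta_{\mu-\sqrt v}+\tfrac12\delta_{\mu+\sqrt v}\big),$$
and shows that $f$ is nondecreasing in $v$.

If all $n$ marginals equal $P$, the risk of their sum is $f(\mu,s-\mu^2/n)$ with $(\mu,s)=n(\mu_P,\mathbb E_P[\xi^2])$. This pair is affine in $P$ and ranges over $\{s\ge\mu^2/n\}$. This proves (2).

Conversely, let $\mu$ and $V$ be the mean and variance of $P_1*\cdots*P_n$. Then
$$s:=V+\frac{\mu^2}{n}=\sum_j\mathbb E_{P_j}[\xi^2]-\sum_j\Big(\mu_{P_j}-\frac\mu n\Big)^2$$
is concave in the marginals, and $\mu$ is affine. The function in (2) is concave and nondecreasing in $s$, so the composition is concave.

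If (2) holds for all $n$, letting $n\to\infty$ shows that $f$ is concave on $\mathbb R\times(0,\infty)$, and then on its closure by continuity. Conversely, a concave $f$ that is nondecreasing in $v$ satisfies (2), because $s-\mu^2/n$ is concave. ∎

*Proof of Corollary 4.2.* Let $\mu_P=\mu_Q$ and $\Delta>0$. The distribution $B_K$ in (10) has mean $-\Delta$ and variance $\Delta K-\Delta^2$. For large $K$, Theorem 3.1 and monotonicity give
$$R(P*\delta_{-\Delta})\le R(Q*B_K)\le R(Q).$$
Let $\Delta\to0$, and then exchange $P$ and $Q$. ∎

### 7.4. Proofs of Section 5 (regular risks)

We use the Bernstein–Widder theorem [14, Chapter VI]. It states that if $g$ is continuous on $\mathbb R$ and $g(x+y)$ is a positive semidefinite kernel, then $g(x)=\int e^{\theta x}\,\eta(d\theta)$ for a nonnegative measure $\eta$. The passage from translation invariance to differential equations in Step 2 below is classical; see [12].

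*Proof of Theorem 5.1.* Put $\ell_P=\langle\nabla r(\mathbb E_P[L]),L\rangle$, and let $E$ be the span of $1$ and all the $\ell_P$. Then $\dim E\le d+1$. If two distributions have the same expectations on $E$, the derivative of $R$ along their segment vanishes, so they have the same risk.

Let $\Gamma$ be the Laplace distribution with density $e^{-|x|/s}/(2s)$, where $0<s<1/c$. Call $N$ *smoothed* if $N=P*\Gamma*\Gamma$ for some $P\in\mathcal E_c$. We have $\ell_{P*\Gamma*\Gamma}\to\ell_P$ in $E$ as $s\to0$. So we can fix $s$ such that $1$ and the functions $\ell_N$, for smoothed $N$, span $E$.

*Step 1: translation invariance.* Let $w$ be a signed measure with a continuous, compactly supported density, such that $\Gamma*w$ annihilates $E$. In particular $w$ has total mass zero. Let $\nu=\delta_a-\delta_0$, $Q=P*\Gamma$ and $N=Q*\Gamma$.

The densities of $\Gamma$ and $Q$ are positive and continuous. Translation by $a$ changes them by a factor of at most $e^{|a|/s}$. For small $|t|$, both
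$$\Gamma+t\,\Gamma*\nu\qquad\text{and}\qquad Q+t(w-Q*\nu)$$
therefore belong to $\mathcal E_c$. Their convolution is
$$N+t\,\Gamma*w+t^2W,\qquad W=\Gamma*\nu*w-N*\nu*\nu.$$
At both $t$ and $-t$, its risk equals $R(N+t^2W)$. Quasiconcavity gives $R(N+t^2W)\le R(N)$, and hence $\int\ell_N\,dW\le0$.

We may replace $w$ by any real multiple of it. This forces $\int\ell_N\,d(\Gamma*\nu*w)=0$. Thus $\Gamma*\delta_a*w$ also annihilates $E$.

Let $\tilde E=\{\ell*\Gamma:\ell\in E\}$. We have shown that every test measure $w$ annihilating $\tilde E$ also annihilates its translates. Since $\tilde E$ is finite-dimensional, it is translation invariant.

*Step 2: differential equations.* Each $\tilde\ell=\ell*\Gamma$ is $C^2$ and satisfies $\ell=\tilde\ell-s^2\tilde\ell''$. Taking limits of difference quotients shows that $\tilde E$ is closed under differentiation. So $E\subset\tilde E$, and comparing dimensions gives $E=\tilde E$. In particular, $\chi(d/dx)$ annihilates $E$ for some nonzero real polynomial $\chi$.

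*Step 3: positivity.* Let $N$ be smoothed and $\phi\in C_c^\infty(\mathbb R)$. For small $t>0$, adding $t\,\phi'*\phi'$ to the density of $N$ gives a distribution. Its moment generating function exceeds $M_N$ by $t$ times a square. Since $R$ is continuous on $\mathcal E_c$, Theorem 3.1(i) and integration by parts give
$$\iint\ell_N''(x+y)\phi(x)\phi(y)\,dx\,dy\ge0.$$
Hence $\ell_N''(x)=\int e^{\theta x}\eta(d\theta)$ with $\eta\ge0$. Applying $\chi(d/dx)^2$ yields $\int\chi(\theta)^2\eta(d\theta)=0$, so $\eta$ has finite support.

Thus $\ell_N$ is a quadratic polynomial plus a finite combination of functions $e^{\theta\xi}$ with real $\theta\ne0$. Each exponential that occurs lies in $E$, because a constant-coefficient differential operator isolates it. So at most $d$ exponents occur over all $N$, and the growth bound on $L$ forces $|\theta|\le c$. The corresponding vector $\kappa(P)$ determines all expectations on $E$, and therefore determines $R(P)$. ∎

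*Proof of Proposition 5.2.* Let each marginal move along a segment, and let $u^j$ be the velocity of $\kappa(P_j)$. Along a segment,
$$\ddot\mu=0,\qquad\ddot V=-2\dot\mu^2,\qquad\ddot\Lambda_i=-\dot\Lambda_i^2.$$
Since $\kappa$ is additive under convolution, the second derivative of the risk of the sum is
$$\Big(\sum_ju^j\Big)^{\!\top}\nabla^2\Phi\,\Big(\sum_ju^j\Big)-\sum_j(u^j)^\top Du^j. \tag{11}$$
If $D\succeq0$, the subtracted sum is at least $\frac1n(\sum_ju^j)^\top D(\sum_ju^j)$. This proves sufficiency.

For necessity, take $P_1=P*\Gamma$ and $P_2=\dots=P_n=\Gamma$, with $\Gamma$ a narrow Laplace distribution. The functions $1,\xi,\xi^2,e^{\theta_1\xi},\dots,e^{\theta_k\xi}$ are linearly independent. Continuous, compactly supported density perturbations of mass zero therefore realize arbitrary velocities $u^j$.

In (11), the choice $u^1=-u^2$ with the other velocities zero gives $D\succeq0$. Equal velocities give $n\nabla^2\Phi\preceq D$. Letting the scale of $\Gamma$ tend to zero yields both inequalities at $\kappa(P)$. ∎

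### 7.5. Proof of Section 6 (chance constraints)

*Proof of Theorem 6.1.* The two lower bounds dominate $\operatorname{VaR}_\alpha$ by the Chernoff and Cantelli inequalities. They are $n$-concave by Example 2.2(c) and Theorem 4.1. The first is monotone and the second is continuous. It remains to prove minimality.

*Assertion (i).* Let $Q\in\mathcal M_b$. Take rationals $t$ and $\varepsilon>0$ with $t+3\varepsilon\le\operatorname{EVaR}_\alpha(Q)$, and let $Q_\varepsilon$ be $Q$ rounded down to $\varepsilon\mathbb Z$. The function
$$H(\theta)=e^{-(t+\varepsilon)\theta}M_{Q_\varepsilon}(\theta)$$
satisfies $H(0)=1$ and $H(\theta)\ge\alpha e^{\varepsilon\theta}$ for $\theta\ge0$. So we can choose $a$ with $\alpha<a<\inf_{\theta\ge0}H(\theta)\le1$.

For all large integers $K$,
$$a+(1-a)e^{-K\theta}\le H(\theta)\qquad\text{for all }\theta\ge0.$$
To see this, first choose $K$ with $(1-a)K>-H'(0)$. The inequality then holds on some interval $[0,\theta_0]$. Increasing $K$ preserves it there and establishes it on $[\theta_0,\infty)$.

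Hence $P=a\delta_t+(1-a)\delta_{t-K}$ and $Q_\varepsilon$ satisfy the hypothesis of Lemma 7.4. Let $Q'$ be the distribution that lemma provides, and apply the lattice construction to $P$ and $Q'$. Choose $\lambda$ and $\tau$ so that
$$(1-\lambda)(1-1/\tau)^2a>\alpha.$$
Then $J(q)(\{t\})>\alpha$. By (7), the same holds for $J(u)$ whenever $u$ is near $q$. Every truncation of such a distribution has $\operatorname{VaR}_\alpha\ge t$, so $\bar R(J(u))\ge t$.

Lemmas 7.2 and 7.3 now give
$$t\le\bar R(Q'*\Gamma_\tau)\le R(Q')\le R(Q).$$
Letting $t\uparrow\operatorname{EVaR}_\alpha(Q)$ proves the claim.

*Assertion (ii).* For $\mu\in\mathbb R$, $v\ge0$ and $a\in(\alpha,1)$, there is a distribution on at most two points with mean $\mu$, variance $v$ and
$$\operatorname{VaR}_\alpha=\mu+\sqrt{(1-a)v/a}.$$
It puts mass $a$ at this value. If $m<2$, Theorem 3.1 shows that its risk does not depend on $v$, which is impossible as $v\to\infty$. If $m\ge2$, it has the same risk as every $P$ with mean $\mu$ and variance $v$. Letting $a\downarrow\alpha$ completes the proof. ∎
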